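\documentclass[preprint,amsmath,amssymb,aps]{revtex4-2}

\newcommand{\PGT}{P_{\rm GT}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Performance inequality in regularized maximum likelihood method:
Counterexamples and a short proof by gauge fixing}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Averaging probability models with Boltzmann weights is a way to regularize maximum likelihood estimation. Ichiki stated that, for any ground truth and any set of models, the expected Kullback -- Leibler divergence of this average is smallest when the inverse temperature equals the sample size. We show that the statement is false in this generality, and that it fails for both sets of models used to illustrate it. It becomes true if the ground truth is averaged over the models, or if the models form the orbit of the ground truth under a group, weighted by the right Haar measure. Both corrected forms are known in Bayesian prediction. We give one short proof of the two, with the exact excess loss. Noncompact groups are handled by a gauge-fixing function that the Boltzmann weights themselves provide, so that no transport map, maximal invariant, or decomposition of the sample space is needed.
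\end{abstract}

\maketitle

\section{Introduction}

A basic task in statistics is to estimate a density $\PGT$ on $\mathbb{R}^D$, the ground truth, from independent samples $\xi=(\xi_1,\dots,\xi_N)$, $N\ge1$. The error of an estimate $Q$ is measured by the Kullback -- Leibler (KL) divergence
\begin{equation}
D[\PGT,Q]:=\int dx\,\PGT(x)\ln\frac{\PGT(x)}{Q(x)}\,.
\end{equation}
From a set of models $\M$, the maximum likelihood method keeps only the one with the largest value of $P(\xi):=\prod_{i=1}^N P(\xi_i)$, and it tends to overfit. One remedy is to keep every model, with a Boltzmann weight at inverse temperature $\beta$:
\begin{equation}
\langle\,\cdot\,\rangle_{\beta,\xi}:=\frac{1}{Z_\beta(\xi)}\sum_{P\in\M}(\,\cdot\,)\,P(\xi)^{\beta/N}\,,\qquad
Z_\beta(\xi):=\sum_{P\in\M}P(\xi)^{\beta/N}\,.
\label{eq_gibbs}
\end{equation}
The resulting estimate is $\hat P_\beta^\xi(x):=\langle P(x)\rangle_{\beta,\xi}$. Ichiki~\cite{ichiki} studied it by analogy with the Nishimori condition for spin glasses~\cite{nishimori}. There the weight is written as $\exp\{-\beta D[P_{\rm emp}^\xi,P]\}$ with the empirical distribution $P_{\rm emp}^\xi$, which gives Eq.~(\ref{eq_gibbs}) once the formal entropy of $P_{\rm emp}^\xi$ is cancelled. The main result stated in Ref.~\cite{ichiki} is the performance inequality
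\begin{equation}
R(\beta)\ge R(N)\,,\qquad R(\beta):=\left\langle D[\PGT,\hat P_\beta^\xi]\right\rangle_{\rm data}\,,
\label{eq_claim}
\end{equation}
for an arbitrary fixed $\PGT$ and an arbitrary $\M$, where $\langle\cdot\rangle_{\rm data}$ is the expectation over samples from $\PGT$.

We do not prove Eq.~(\ref{eq_claim}) at that strength, because it is false. If $\M$ is finite and $\PGT$ is the arithmetic mean of its members, then $\beta=0$ recovers the ground truth exactly, whereas $\beta=N$ follows the noise in the sample. That temperatures other than the Bayesian one can predict better is familiar from the study of tempered posteriors~\cite{grunwald,mclatchie}. We will see that the inequality can fail even when $\PGT\in\M$.

Two corrected forms hold. The first averages over the ground truth and is due to Aitchison~\cite{aitchison}. The second keeps the ground truth fixed, exactly as in Eq.~(\ref{eq_claim}), but requires the gauge transformations to form a group. It is the optimality of the right Haar prior among invariant predictions~\cite{murray,ng,komaki,liang}. The aim of the present paper is to reach both by one short argument and to show why the added hypotheses are needed.

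The paper is arranged as follows. Section~\ref{sec_gauge} states the two hypotheses and derives an identity common to them. Section~\ref{sec_ineq} deduces the performance inequality. These two sections contain the whole proof. Section~\ref{sec_fail} disproves the unrestricted statement and locates the gap in its derivation. Section~\ref{sec_example} returns to the two examples of Ref.~\cite{ichiki}. Section~\ref{sec_bayes} compares our argument with earlier ones, and the last section summarizes the results.

\section{Gauge fixing by Boltzmann weights}\label{sec_gauge}

For a continuum of models, $\sum_{P\in\M}$ means integration over a parameter against a $\sigma$-finite measure. All functions are taken to be jointly measurable. We assume that the estimates being compared exist, i.e., that the set
\begin{equation}
\Omega:=\{\xi\,|\,0<Z_N(\xi)<\infty,\ 0<Z_\beta(\xi)<\infty\}
\end{equation}
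has probability one. Integrals over $\xi$ run over $\Omega$.

To describe gauge transformations, let $G$ be a second countable locally compact group acting continuously on $\mathbb{R}^D$ by $C^1$ diffeomorphisms. Finite groups, translations, and affine maps are examples. We write $g\xi:=(g\xi_1,\dots,g\xi_N)$, and $J_g(x)$ for the absolute value of the Jacobian determinant of $x\mapsto gx$. If $x$ has density $\PGT$, then $gx$ has density $P_g(y):=J_{g^{-1}}(y)\PGT(g^{-1}y)$. The chain rule gives
\begin{equation}
P_{gk}(gx)\,J_g(x)=P_k(x)\qquad(g,k\in G)\,.
\label{eq_model}
\end{equation}
Let $dg$ be a right Haar measure. It is a nonzero Radon measure on $G$ that is preserved by every right translation and multiplied by a positive constant under each left translation~\cite{folland}. Nothing else about groups will be used.

We work under either of the following conditions.
\begin{itemize}
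\item[(A)] \emph{Averaged ground truth.} The number of elements or volume $N_\M:=\sum_{P\in\M}1$ is finite, and $\PGT$ is drawn from $\M$ according to the normalized measure.
\item[(B)] \emph{Fixed ground truth.} $\PGT$ is any fixed density, $\M=\{P_g\}_{g\in G}$, and $\sum_{P\in\M}$ means $\int dg$.
\end{itemize}
Condition (B) is the requirement $\M_{\rm GT}^{\mathcal F}=\M$ of Ref.~\cite{ichiki}, with the set of maps $\mathcal F$ now a group and its measure specified. The volume of $G$ may be infinite. For finite $G$, each distinct model occurs equally often, so that Eq.~(\ref{eq_gibbs}) gives the same average as a plain sum over distinct models.

Let $\E$ denote the expectation over $\xi$ and one further independent sample $x$ from $\PGT$, and under (A) also over $\PGT$. We will show that there is a probability density $m(\xi)$ such that
\begin{equation}
\E[h(\xi,x)]=\int d\xi\,m(\xi)\int dx\,\hat P_N^\xi(x)\,h(\xi,x)\,.
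\label{eq_key}
\end{equation}
Here $h$ is any function with values in $[0,\infty]$, required under (B) to be gauge invariant: $h(g\xi,gx)=h(\xi,x)$.

The value $\beta=N$ enters only through the relation
\begin{equation}
\sum_{P\in\M}P(\xi)P(x)=Z_N(\xi)\,\hat P_N^\xi(x)\,,
\label{eq_bayes}
\end{equation}
which restates the definition of $\hat P_N^\xi$. Under (A), the left-hand side divided by $N_\M$ is the joint density of $(\xi,x)$. This proves Eq.~(\ref{eq_key}) with $m=Z_N/N_\M$.

Under (B), let $k\in G$ label the model in the Boltzmann average. For every function $F\ge0$ on $G$ we have
\begin{equation}
\langle F(k)\rangle_{\beta,g\xi}=\langle F(gk)\rangle_{\beta,\xi}\,.
\label{eq_cov}
\end{equation}
Indeed, substitute $k\to gk$ on the left. By Eq.~(\ref{eq_model}), the weight becomes $P_k(\xi)^{\beta/N}dk$ times a positive factor independent of $k$, and that factor cancels in the normalization. The same substitution shows that $g\Omega=\Omega$.

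Now take any $\rho\ge0$ on $G$ with $\int dg\,\rho(g)=1$, and put $w(\xi):=\langle\rho(k)\rangle_{N,\xi}$. Equation~(\ref{eq_cov}) and right invariance give
\begin{equation}
\int dg\,w(g\xi)=\left\langle\int dg\,\rho(gk)\right\rangle_{N,\xi}=1\,.
\label{eq_unity}
\end{equation}
We insert this factor of unity into the expectation, in the manner of Faddeev and Popov~\cite{faddeev}:
\begin{eqnarray}
\E[h(\xi,x)]&=&\int dg\,\E\left[w(g\xi)\,h(g\xi,gx)\right]\nonumber\\
&=&\int dg\int d\xi\,dx\,P_g(\xi)P_g(x)\,w(\xi)\,h(\xi,x)\nonumber\\
&=&\int d\xi\,w(\xi)Z_N(\xi)\int dx\,\hat P_N^\xi(x)\,h(\xi,x)\,.
\label{eq_fixing}
\end{eqnarray}
The three lines use the invariance of $h$, the definition of $P_g$, and Eq.~(\ref{eq_bayes}), respectively. All integrands are nonnegative, so the order of integration is immaterial. This is Eq.~(\ref{eq_key}) with $m=wZ_N$, and the choice $h=1$ shows that $m$ is normalized.

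\section{Performance inequality}\label{sec_ineq}

In this section we prove the following statement. \emph{Let $Q^\xi$ be a density depending on the sample. Assume either (A), or (B) together with the covariance $Q^{g\xi}(gx)J_g(x)=Q^\xi(x)$. Then}
\begin{equation}
\E\,D[\PGT,Q^\xi]\ge\E\,D[\PGT,\hat P_N^\xi]\,.
\label{eq_main}
\end{equation}
\emph{In particular, Eq.~(\ref{eq_claim}) holds as written under (B), and it holds after averaging over $\PGT$ under (A).} Infinite values are allowed on both sides.

Taking $F(k)=P_k(gx)$ in Eq.~(\ref{eq_cov}) and using Eq.~(\ref{eq_model}), we see that $\hat P_\beta^\xi$ and $\hat P_N^\xi$ are covariant under (B). Hence $Q^\xi=\hat P_\beta^\xi$ is always permitted, and it suffices to prove Eq.~(\ref{eq_main}).

Consider the ratio $r:=Q^\xi(x)/\hat P_N^\xi(x)$. Its denominator is almost surely finite because it is a density, and almost surely positive by Eq.~(\ref{eq_key}) applied to the indicator of its zero set. We put $r=1$ in the exceptional cases. Under (B), this indicator and $r$ are gauge invariant, the latter because the Jacobians cancel. Equation~(\ref{eq_key}) therefore yields
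\begin{equation}
\E[r]\le\int d\xi\,m(\xi)\int dx\,Q^\xi(x)=1\,.
\label{eq_r}
\end{equation}
Since $-\ln r\ge1-r$, we also have, almost surely,
\begin{equation}
\ln\frac{\PGT(x)}{Q^\xi(x)}=\ln\frac{\PGT(x)}{\hat P_N^\xi(x)}-\ln r\ \ge\ \ln\frac{\PGT(x)}{\hat P_N^\xi(x)}+1-r\,.
\label{eq_log}
\end{equation}
Taking expectations gives Eq.~(\ref{eq_main}). The expectations exist because, for any density $Q$, the negative part of $\ln(\PGT/Q)$ is at most $Q/\PGT$, whose mean is at most one. This completes the proof.

The excess loss can be read off from the same identity. The negative part of $-\ln r$ is at most $r$ and is thus integrable. Applying Eq.~(\ref{eq_key}) to the positive and negative parts gives $\E[-\ln r]=\int d\xi\,m(\xi)D[\hat P_N^\xi,Q^\xi]$. The function $D[\hat P_N^\xi,Q^\xi]$ is nonnegative, and it is gauge invariant under (B) by a change of variable. One more application of Eq.~(\ref{eq_key}) turns the equality in Eq.~(\ref{eq_log}) into
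\begin{equation}
\E\,D[\PGT,Q^\xi]=\E\,D[\PGT,\hat P_N^\xi]+\E\,D[\hat P_N^\xi,Q^\xi]\,.
\label{eq_gap}
\end{equation}
When the minimum is finite, it is attained only if $Q^\xi$ and $\hat P_N^\xi$ are the same distribution for almost every sample.

\section{Failure for an arbitrary ground truth}\label{sec_fail}

We next show that \emph{for every finite set $\M$ of at least two distinct positive densities, and every $N\ge1$, some ground truth violates Eq.~(\ref{eq_claim})}.

Take $\PGT=\bar P:=N_\M^{-1}\sum_{P\in\M}P$. Then $\hat P_0^\xi=\bar P$, so $R(0)=0$. Suppose that $R(N)=0$ as well. Then $\hat P_N^\xi(x)=\bar P(x)$ almost everywhere, and Eq.~(\ref{eq_bayes}) reads
\begin{equation}
\sum_{P\in\M}P(\xi)P(x)=\bar P(x)\sum_{P\in\M}P(\xi)\,.
\end{equation}
Integrate $\xi_1$ and $x$ over a measurable set $S$, and the remaining variables over $\mathbb{R}^D$. With $P(S):=\int_S dx\,P(x)$, the result is
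\begin{equation}
\frac{1}{N_\M}\sum_{P\in\M}P(S)^2=\left[\frac{1}{N_\M}\sum_{P\in\M}P(S)\right]^2\,.
\end{equation}
Thus $P(S)$ has zero variance over $\M$ for every $S$, and all models coincide. This contradiction proves $R(N)>R(0)$.

The gap in Ref.~\cite{ichiki} lies in the average over gauges. A change of variable $f$ leaves $R(\beta)-R(N)$ unchanged when it is applied to the ground truth \emph{and} to all the models. The transformed estimates are then built from the image $\M_f$ of $\M$. In Section~III of that paper, however, the ground truth is averaged over $f$ while the estimates are still built from $\M$. This step is justified if $\M_f=\M$, with the measure preserved up to a constant. A transport map sending $\PGT$ to one chosen model need not have that property.

\section{Simple examples}\label{sec_example}

Each of the two sets of models in Ref.~\cite{ichiki} illustrates both the corrected inequality and the need for its hypotheses. We write $\bar\xi:=N^{-1}\sum_i\xi_i$ and $V_\xi:=N^{-1}\sum_i(\xi_i-\bar\xi)^2$.

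\subsection{Two models related by a reflection}

Let $\M=\{P_+,P_-\}$, where $P_\pm$ is the normal density with mean $\pm a$, $a>0$, and unit variance. If $\PGT$ is one of the two, condition (B) holds for the group generated by $x\mapsto-x$. Hence $\beta=N$ is optimal.

Now let $\PGT=\bar P=(P_++P_-)/2$. The Boltzmann weights are proportional to $e^{\pm a\beta\bar\xi}$, so that $\hat P_\beta^\xi(x)=\bar P(x)\left[1+\tanh(a\beta\bar\xi)\tanh(ax)\right]$. As $\bar P$ is even,
\begin{equation}
D[\bar P,\hat P_\beta^\xi]=-\frac12\int dx\,\bar P(x)\ln\left[1-\tanh^2(a\beta\bar\xi)\tanh^2(ax)\right]\,.
\end{equation}
This is bounded by $D[\bar P,P_+]<\infty$ and strictly increasing in $\beta\ge0$ whenever $\bar\xi\ne0$. Every $\beta$ with $0\le\beta<N$ is therefore strictly better than $\beta=N$.

Adding the ground truth to the models does not restore the inequality. The set $\{P_+,\bar P,P_-\}$ again has mean $\bar P$, so Section~\ref{sec_fail} gives $R(0)<R(N)$. This set contains $\PGT$ and is preserved by the reflection, but it consists of two orbits.

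\subsection{All normal distributions}

Let $\M$ consist of the normal densities with mean $a\in\mathbb{R}$ and standard deviation $\sigma>0$, with the measure $da\,d\sigma/\sigma^\kappa$, $\kappa\in\{0,1\}$. Let $\PGT$ be any one of them, and let $N\ge2$. Integration over $a$ gives
\begin{equation}
\hat P_\beta^\xi(x)\propto\int_0^\infty\frac{d\sigma}{\sigma^{\beta+\kappa}}\exp\left[-\frac{\beta V_\xi}{2\sigma^2B_\beta}\right]\,,\qquad
B_\beta:=\left[1+\frac{(x-\bar\xi)^2}{(\beta+1)V_\xi}\right]^{-1}\,.
\end{equation}
The estimate exists for $\beta+\kappa>2$, and normalization yields
\begin{equation}
\hat P_\beta^\xi(x)=\frac{\Gamma\left(\frac{\beta+\kappa-1}{2}\right)}{\Gamma\left(\frac{\beta+\kappa-2}{2}\right)}\,\frac{B_\beta^{(\beta+\kappa-1)/2}}{\sqrt{\pi(\beta+1)V_\xi}}\,.
\label{eq_student}
\end{equation}
This expression is covariant under shifts and rescalings. Thus $R(\beta)$ is the same for all normal ground truths, and we may take $\PGT$ to be standard normal.

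The set $\M$ is then the orbit of $\PGT$ under the maps $x\mapsto a+\sigma x$. Right translation by $(b,\tau)$ sends $(a,\sigma)$ to $(a+\sigma b,\sigma\tau)$ and preserves $da\,d\sigma/\sigma$. For $\kappa=1$, condition (B) holds, and $\beta=N$ is optimal for every normal ground truth.

The formulas in Ref.~\cite{ichiki} correspond instead to $\kappa=0$, which requires $N\ge3$. We show that $\beta=N$ is then never optimal. From Eq.~(\ref{eq_student}), with the digamma function $\psi:=\Gamma'/\Gamma$,
\begin{equation}
2\,\partial_\beta\ln\hat P_\beta^\xi(x)=\psi\left(\tfrac{\beta-1}{2}\right)-\psi\left(\tfrac{\beta-2}{2}\right)+\ln B_\beta+\frac{(\beta-1)(1-B_\beta)-1}{\beta+1}\,.
\label{eq_score}
\end{equation}
The variables $NV_\xi$ and $N(x-\bar\xi)^2/(N+1)$ are independent and chi-squared with $N-1$ and $1$ degrees of freedom. Hence $B_N$ has the beta distribution with parameters $(N-1)/2$ and $1/2$, and
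\begin{equation}
\E[1-B_N]=\frac1N\,,\qquad\E[\ln B_N]=\psi\left(\tfrac{N-1}{2}\right)-\psi\left(\tfrac N2\right)\,.
\end{equation}
Since $\ln V_\xi$ and $\ln B_N$ are integrable, $R(N)$ is finite. Near $\beta=N$, the absolute value of Eq.~(\ref{eq_score}) is at most a constant plus $|\ln B_N|$. We may therefore differentiate under the expectation:
\begin{equation}
-2R'(N)=2\psi\left(\tfrac{N-1}{2}\right)-\psi\left(\tfrac{N-2}{2}\right)-\psi\left(\tfrac N2\right)-\frac{1}{N(N+1)}\,.
\end{equation}
To find the sign, introduce the decreasing sequence
\begin{equation}
c_n:=\frac{1}{n-1}-\frac2n+\frac{1}{n+1}=\frac{1}{(n-1)n}-\frac{1}{n(n+1)}\qquad(n\ge2)\,.
\end{equation}
By the series $\psi(u)-\psi(v)=\sum_{j\ge0}\left[(j+v)^{-1}-(j+u)^{-1}\right]$, the three digamma terms add up to
\begin{equation}
2\sum_{j\ge0}c_{N-1+2j}>\sum_{n\ge N-1}c_n=\frac{1}{(N-2)(N-1)}>\frac{1}{N(N+1)}\,.
\end{equation}
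Consequently $R'(N)<0$. For each $N\ge3$, a value of $\beta$ slightly above $N$ does better than $\beta=N$ for all ground truths in $\M$ at once. This shows that neither the choice of measure in (B) nor the finiteness of the volume in (A) can simply be dropped.

\section{Relation to Bayesian prediction}\label{sec_bayes}

As observed in Ref.~\cite{ichiki}, the weights at $\beta=N$ form a Bayesian posterior, so $\hat P_N^\xi$ is a Bayesian predictive density. Under (A), Eq.~(\ref{eq_main}) is Aitchison's theorem~\cite{aitchison}. Our argument reduces to his in that case, and we claim no simplification of it. Iba~\cite{iba} explained that the Nishimori condition expresses the use of the correct prior and likelihood, and that a transitive gauge group serves to remove the average over the ground truth. For finite or compact $G$, taking $\rho$ constant in Section~\ref{sec_gauge} reproduces that reasoning.

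For noncompact $G$ there is no uniform average over the ground truth. Optimality among covariant estimates in this setting goes back to Murray~\cite{murray} and Ng~\cite{ng}, and Komaki~\cite{komaki} treated general group models. Liang and Barron~\cite{liang} studied minimaxity, and Ref.~\cite{bolik} gives a recent account. Equation~(\ref{eq_key}) is closely related to the work of Eaton and Sudderth~\cite{eaton} on right Haar predictive distributions for proper actions. The customary route to such results splits the sample into a group coordinate and a maximal invariant, or constructs a quotient measure, and then identifies a conditional distribution with the Haar predictive distribution.

The simplification offered here is to replace those steps by Eqs.~(\ref{eq_unity}) and (\ref{eq_fixing}). Functions that integrate to one along every orbit are a standard tool in gauge theory~\cite{faddeev} and in invariant integration~\cite{bourbaki}, and the covariance of the Haar posterior is also classical~\cite{hora}. Our observation is that the second fact supplies such a function in one line. The proof then uses neither coordinates on the space of orbits nor the inversion formula for Haar measure. It also needs no separate assumption that the action is free or proper, or that the group is amenable. The existence of the estimates is enough.

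\section{Conclusion}

The inverse temperature $\beta=N$ is not optimal for an arbitrary ground truth and an arbitrary set of models. The performance inequality of Ref.~\cite{ichiki} fails for some ground truth on every finite set of two or more positive densities. On the normal family with the flat measure, it fails for every normal ground truth.

The inequality does hold on average over a set of models of finite volume, and it holds for a fixed ground truth whose group orbit, with the right Haar measure, is the set of models. In both cases the reason is that $\hat P_\beta^\xi(x)/\hat P_N^\xi(x)$ has mean at most one, and the price of using another temperature is exactly $\E\,D[\hat P_N^\xi,\hat P_\beta^\xi]$. Outside these conditions, tuning the temperature can lower the expected loss.

\end{document}
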